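# Ordering Spatial Observations for Cholesky Estimation when the Range of Dependence is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cholesky-based estimators of a spatial precision matrix need an ordering of the sites. The orderings that give sparse factors depend on the neighborhood structure, which is itself unknown. We determine the worst-case cost of choosing the ordering without knowing the range of the neighborhoods. For $n$ sites in any metric space and any $0<\delta\le1$, there is one ordering whose symbolic Cholesky factor, at every range $r$, has at most $O(\delta^{-2}\log^2(2/\delta))$ times as many nonzero elements as that of the best ordering for range $(1+\delta)r$. Against the best ordering for range $r$ itself, the factor $O(\log^2(2n))$ is attainable. The smaller of these two factors is the exact worst-case order over metric spaces. On rectangular lattices of fixed dimension, one ordering is optimal up to a constant at all ranges, with no enlargement of the range.

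**Key words:** Cholesky decomposition; fill-in; Gaussian Markov random fields; nested dissection; ordering; oracle property

## 1 Introduction

A convenient way to estimate the precision matrix of a Gaussian Markov random field (GMRF) is to order the sites and regress each observation on its predecessors. The coefficients form a Cholesky factor, and they can be penalized without losing positive definiteness (Pourahmadi, 1999; Huang et al., 2006). For a time series, the order of time serves autoregressions of every lag. For spatial data it is not clear that any ordering plays this role.

Zhu and Liu (2007) raised this problem. Their weighted $L_1$ estimator benefits from a sparse Cholesky factor. However, sparse matrix orderings take the graph of the matrix as input, and the statistician must order the sites before estimating that graph. They proposed a banded ordering built from the Voronoi neighbors of the sites. On a square grid with $n$ sites and nearest-neighbor dependence, it gives about $\frac23n^{3/2}$ nonzero elements.

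Much is known when the graph is given. Nested dissection attains the optimal order $n\log n$ on the grid (George, 1973; Hoffman et al., 1973), and it extends to planar and geometric graphs (Lipton et al., 1979; Miller et al., 1997). For general graphs the optimum is NP-hard to find (Yannakakis, 1981), and approximations have been studied (Gilbert, 1988; Agrawal et al., 1993). These guarantees concern one graph at a time. A line of grid sites separates a field of range one but not a field of range two, while a thick separator is wasteful at range one. The maximin ordering uses only the locations (Guinness, 2018), but its theory concerns approximate factors of covariances arising from elliptic operators (Schäfer et al., 2021; Chen and Sanz-Alonso, 2024).

In this paper we show that a single ordering can serve all ranges. If it is compared with the best ordering for a range larger by a fixed percentage, it loses only a constant factor. The constant does not depend on the number of sites, their arrangement or the dimension. We find the exact worst-case order of the loss in terms of the percentage and the number of sites. On lattices of fixed dimension, the loss is constant even without enlarging the range.

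The search for one solution that serves many instances is familiar from universal and incremental approximation (Platzman and Bartholdi, 1989; Jia et al., 2005; Lin et al., 2010). We know of no earlier result of this kind for Cholesky fill. Our proofs use three standard devices: centroid splitting of tree decompositions (see Bodlaender et al., 1995), the choice of a light shell by averaging (see Leighton and Rao, 1999), and random dispersers (Sipser, 1988).

Section 2 defines the criterion and Section 3 states the main results. The ordering is constructed in Section 4, and Section 5 gives the consequence for estimation. Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

Let $S$ be a set of $n$ sites with a metric $d$. We observe $T$ independent copies of a vector $\mathbf Z\sim N(0,\Sigma)$ indexed by $S$. Given an ordering $\alpha$ of $S$, regressing each coordinate on its predecessors yields
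$$\Sigma^{-1}=(I-B)'\Delta^{-1}(I-B),$$
where $B$ is strictly lower triangular and $\Delta$ is diagonal.

Suppose that $\mathbf Z$ is Markov with respect to a graph $G$ on $S$. For $A\subseteq S$, let $\partial A$ be the set of sites outside $A$ with a neighbor in $A$. The *cluster* $C_\alpha(x)$ is the component containing $x$ in the subgraph induced by $x$ and the sites after it. The sites of $\partial C_\alpha(x)$ precede $x$ and separate it from its other predecessors, so only they can enter the regression for $x$. The number of structurally nonzero parameters in $(B,\Delta)$, and its minimum over orderings, are therefore
$$\phi(G,\alpha)=\sum_{x\in S}\bigl(1+|\partial C_\alpha(x)|\bigr),\qquad \phi(G)=\min_\alpha\phi(G,\alpha).$$
Equivalently, $\phi(G,\alpha)$ is the size of the symbolic Cholesky factor when the sites are eliminated in the reverse of $\alpha$ (Rose et al., 1976).

Both quantities are nondecreasing as edges are added to $G$. We also have
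$$y\in\partial C_\alpha(x)\quad\Longrightarrow\quad C_\alpha(x)\subseteq C_\alpha(y).\tag{1}$$
The *filled graph* joins each $x$ to $\partial C_\alpha(x)$, and has $\phi(G,\alpha)-n$ edges. By (1), each set $\{x\}\cup\partial C_\alpha(x)$ is a clique in it.

Let $G_r$ join distinct sites at distance at most $r$, and write $C^r_\alpha(x)$ for clusters in $G_r$. A GMRF whose neighborhoods have radius at most $r$ is Markov with respect to $G_r$, whether or not it is stationary. We want one ordering $\alpha$ that makes $\phi(G_r,\alpha)$ small for all $r$.

## 3 Ordering

For $0\le\delta\le1$ put
$$\Psi(n,\delta)=\min\Bigl\{\log(2n),\ \frac1\delta\log\frac2\delta\Bigr\},$$
where the second term is infinite if $\delta=0$. Logarithms are natural unless a base is shown, and $c_1,c_2,\dots$ are positive absolute constants.

**Theorem 1** *For every metric space of $n$ sites and every $\delta\in[0,1]$, there is an ordering $\alpha$ such that*
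$$\phi(G_r,\alpha)\le c_1\,\Psi(n,\delta)^2\,\phi(G_{(1+\delta)r})\qquad\text{for all } r\ge0 .$$

The dependence on both $n$ and $\delta$ is sharp.

**Theorem 2** *For every $n$ and every $\delta\in[0,1]$, there is a metric space of at most $n$ sites on which every ordering $\alpha$ satisfies*
$$\phi(G_r,\alpha)\ge c_2\,\Psi(n,\delta)^2\,\phi(G_{(1+\delta)r})\qquad\text{for some } r .$$

The case $\delta=0$ covers any nested family of candidate neighborhoods. Examples are the $k$ nearest neighbors for all $k$, and the Voronoi neighbors of all orders.

**Corollary 1** *For any graphs $H_1\subseteq\dots\subseteq H_K$ on the same $n$ vertices, there is an ordering $\alpha$ with $\phi(H_i,\alpha)\le c_1\log^2(2n)\,\phi(H_i)$ for all $i$. In general the factor cannot be improved by more than a constant.*

On a lattice the enlargement of the range can be removed. The neighborhoods may also vary in size and shape across space, within a bounded ratio.

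**Corollary 2** *Let $S$ be a rectangular box in $\mathbb Z^p$ with the Euclidean, $L_1$ or maximum distance. There is an ordering $\alpha$ such that, for all $r\ge1$, all $\kappa\ge1$ and all graphs $G$ with $G_r\subseteq G\subseteq G_{\kappa r}$,*
$$\phi(G,\alpha)\le c_3(4\kappa)^{4p}\,\phi(G).$$

For irregular sites in the plane we obtain an explicit bound, with no assumption on their spacing.

**Corollary 3** *For any $n$ sites in the Euclidean plane, there is an ordering $\alpha$ such that*
$$\phi(G_r,\alpha)\le c_4\,(n+e_r)\log(2n)\qquad\text{for all } r\ge0,$$
*where $e_r$ is the number of edges of $G_r$.*

On the square grid this gives $O(r^2n\log n)$ nonzero elements for all $r\ge1$ at once. The logarithm is needed already for $r=1$ (Hoffman et al., 1973).

## 4 Computational Algorithm

We treat the ranges from the largest to the smallest. At each range, some separators are moved forward in the ordering. The movement is rationed so that it does little harm to the larger ranges already treated. A second operation confines the movements at much smaller ranges, so that the harm does not accumulate.

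### 4.1 Levels and Accounts

We first convert a good ordering for one graph into a hierarchy of separators.

**Lemma 1** *For any graph $G$ on $S$ there are sets $S=X_0\supseteq X_1\supseteq\cdots$, eventually empty, such that*

*(a) every component $D$ of $G-X_{k+1}$ satisfies $|(D\cup\partial D)\cap X_k|\le34\cdot2^k$;*

*(b) $\sum_{k\ge0}2^k|X_k|\le8\phi(G)$.*

Fix $r\ge2s\ge0$ and apply Lemma 1 to $G_{r+2s}$. The *level* $\ell(x)$ is the largest $k$ such that $X_k$ contains every site within distance $s$ of $x$. An *account* of level $k$ is a pair $(y,k)$ with $y\in X_k$ and $\ell(y)\le k$. Its *territory* is the component containing $y$ in the subgraph of $G_r$ induced by $\{x:\ell(x)\le k\}$.

The next lemma shows that an ordering is good if its clusters can be assigned to accounts without much congestion.

**Lemma 2** *Let $\alpha$ be an ordering and let $\Lambda\ge1$. Suppose that each site $x$ has a probability distribution $\pi_x$ on the accounts whose territories contain $C^r_\alpha(x)$, and that $\sum_x\pi_x(A)\le\Lambda$ for every account $A$. Then*
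$$\phi(G_r,\alpha)\le824\,\Lambda^2\,\phi(G_{r+2s}).$$

### 4.2 The Promotion Step

An *$s$-schedule* is an ordered partition of $S$ into nonempty *batches*, each connected in $G_{2s}$. For a batch $Y$, let $U(Y)$ be the union of $Y$ and all later batches. The *collar* of $Y$ is
$$Y^+=\{x\in U(Y):d(x,Y)\le s\}.$$
For $t\ge2s$, let $C^t(Y)$ be the component containing $Y$ in the subgraph of $G_t$ induced by $U(Y)$. Then $Y\subseteq Y^+\subseteq C^t(Y)$. If $2s$ is less than every distance between distinct sites, a schedule is simply an ordering.

While a new $s$-schedule is being built, $U$ denotes the set of sites not yet listed. To *list* a set $Z\subseteq U$ is to append its $G_{2s}$-components as batches and remove it from $U$. The collars of these batches are pairwise disjoint.

Promotion at range $r\ge2s$ and rate $\varepsilon>0$ turns an old $s$-schedule into a new one. It uses the accounts for $(r,s)$. Each account has capacity one and starts empty.

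The old batches take turns in order. In the turn of $Y$, the sites $x\in Y^+$ are taken one at a time and each is given a budget $\varepsilon$. While $x\in U$ and its budget is positive, we repeat the following.

1. Let $C$ be the component of $x$ in the subgraph of $G_r$ induced by $U$, and let $k$ be the largest level in $C$.
2. Choose a $G_{2s}$-component $P$ of $\{y\in C:\ell(y)=k\}$, and put $P^+=\{y\in U:d(y,P)\le s\}$.
3. Let $x$ pay into the accounts $(y,k)$, $y\in P^+$, until they are all full or its budget is spent. If they are all full, list $P$ and call it a *promoted* batch.

Since $P^+\subseteq C\cap X_k$, the pairs in step 3 are indeed accounts, and their territories contain $C$. When all sites of $Y^+$ have been processed, we list $Y\cap U$ and call the resulting batches *kept*.

Each new batch $Y'$ is given a probability distribution $\tau(Y',\cdot)$ on the old batches. A kept batch is assigned to the old batch containing it. A promoted batch $P$ is divided among the old batches in proportion to the amounts paid, during their turns, into its $|P^+|$ accounts.

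**Lemma 3** *Promotion has the following properties.*

*(a) For each old batch $Y$,*
$$\sum_{Y'\text{ kept}}|Y'^+|\,\tau(Y',Y)\le|Y^+|,\qquad \sum_{Y'\text{ promoted}}|Y'^+|\,\tau(Y',Y)\le\varepsilon|Y^+|.$$

*(b) If $\tau(Y',Y)>0$, then $C^t(Y')\subseteq C^t(Y)$ for all $t\ge r$. If $Y'$ is kept, this holds for all $t\ge2s$.*

*(c) Each new batch $Y'$ has a probability distribution $\pi_{Y'}$ on the accounts whose territories contain $C^r(Y')$, such that $\sum_{Y'}|Y'^+|\,\pi_{Y'}(A)\le1+1/\varepsilon$ for every account $A$.*

### 4.3 The Shielding Step

Let $\sigma\ge2s'>0$ and $s\ge4(\sigma+2s')$. Shielding with thickness $\sigma$ turns an $s$-schedule into an $s'$-schedule.

Take the old batches $Y$ in order. The four intervals
$$(u-s',\,u+\sigma+s'],\qquad u=s'+h(\sigma+2s'),\quad h=0,1,2,3,$$
are disjoint subsets of $(0,s]$. Choose $u$ so that its interval contains $d(x,Y)$ for at most a quarter of the sites $x\in Y^+$. Using $G_{2s'}$-components, list first the *shell* and then the *interior*, which are respectively
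$$\{x\in U:u<d(x,Y)\le u+\sigma\}\qquad\text{and}\qquad\{x\in U:d(x,Y)\le u\}.$$
Put $\tau(Y',Y)=1$ for each batch $Y'$ listed in this turn.

**Lemma 4** *Consider the batches listed in the turn of $Y$.*

*(a) The collars of the shell batches have total size at most $|Y^+|/4$. Those of the interior batches have total size at most $|Y^+|$.*

*(b) Every such batch $Y'$ satisfies $C^t(Y')\subseteq C^t(Y)$ for all $t\ge2s$.*

*(c) Every interior batch $Y'$ satisfies $C^\sigma(Y')\subseteq Y^+$.*

### 4.4 The Complete Procedure

Let $0<\delta\le1$ and $a=4/\delta$. Let $m$ be the least integer with $(1+\delta/2)^m\ge4(a+2)$, so that $m=O(\delta^{-1}\log(2/\delta))$. Rescale the metric so that all nonzero distances exceed $a$, and set
$$s_j=(1+\delta/2)^{mj},\qquad r_{j,i}=as_j(1+\delta/2)^i\quad(0\le i\le m),\qquad\varepsilon=\frac1{6m}.$$
Note that $r_{j,m}=r_{j+1,0}$. Choose $J\ge1$ so that $as_J$ is at least the diameter of $S$.

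**The Ordering Algorithm:**

1. Start with any $s_J$-schedule $\mathcal Y_J$.
2. For $j=J-1,\dots,0$:
   - Shield $\mathcal Y_{j+1}$ with thickness $as_j$, obtaining an $s_j$-schedule $\mathcal Y_{j,m+1}$.
   - For $i=m,\dots,1$, promote $\mathcal Y_{j,i+1}$ at range $r_{j,i}$ and rate $\varepsilon$, obtaining $\mathcal Y_{j,i}$.
   - Put $\mathcal Y_j=\mathcal Y_{j,1}$.
3. Return $\mathcal Y_0$, whose batches are single sites.

The only computationally hard input is the optimal ordering used in each application of Lemma 1. Any other reference ordering may be substituted, and its count then replaces the optimum in Lemmas 1 and 2. Given the reference orderings, the number of operations is polynomial in $n$, $m$ and $J$.

## 5 Asymptotic Properties

We now relate $\phi$ to the entropy loss
$$\mathrm{Ent}(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-n.$$
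Let $q(\Sigma,\beta)$ be the number of nonzero entries of $(B,\Delta)$ in the ordering $\beta$. Fix $S$ and $\Sigma$, and let $T\to\infty$.

An estimator has the *oracle property* if it sets the zero entries to zero with probability tending to one, and estimates the other entries with the efficient normal limit of the corresponding submodel. Suitably tuned adaptive $L_1$ penalties have this property; see Zou (2006) and Section 5 of Zhu and Liu (2007). The following consequence is standard.

**Proposition 1** *Let $\mathbf Z$ be Markov with respect to $G$. An estimator with the oracle property in the ordering $\beta$ satisfies*
$$T\cdot\mathrm{Ent}(\Sigma,\hat\Sigma)\to_d\chi^2_{q(\Sigma,\beta)}.$$
*Moreover $q(\Sigma,\beta)\le\phi(G,\beta)$. For Lebesgue almost every precision matrix supported on $G$, equality holds for all $\beta$.*

The results of Section 3 therefore compare the means of the limiting loss distributions. In particular, take the ordering of Corollary 2 on a lattice of fixed dimension. For every $r\ge1$ and almost every precision matrix supported on $G_r$, this mean is within a constant factor of the smallest one available to a statistician who chooses the ordering knowing $\Sigma$.

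## 6 Discussion

On lattices of fixed dimension, one ordering serves every range of dependence up to a constant factor, as the order of time serves every lag. In general metric spaces the same is true against a slightly larger range, and Theorem 2 shows that this qualification is necessary. We do not know whether it is necessary for irregular sites in the plane.

Some restriction on the candidate graphs is unavoidable. Given any ordering of a grid, add to the nearest-neighbor graph all edges at the last site. The factor then becomes full, whereas an ordering that starts with that site needs only $O(n\log n)$ elements. Thus no ordering adapts to unrestricted spatial variation in neighborhood size.

Our criterion counts exact structural zeros, and Proposition 1 is a limit for a fixed set of sites. The constants in the proofs are large, and we make no claim about performance on small data sets.

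## Appendix

**Proof of Lemma 1:** Take an optimal ordering for $G$, with clusters $C(x)$ and filled graph $H$. Form the elimination forest $\mathcal F$, in which the parent of $x$ is the last site of $\partial C(x)$. Give the node $x$ the bag $\mathcal B_x=\{x\}\cup\partial C(x)$. Every edge of $G$ lies in a bag. By (1), the nodes whose bags contain a site $y$ form a subtree with top node $y$.

For $k\ge1$, let $W_k$ be the set of sites of degree at least $2^k$ in $H$. Bags are cliques of $H$, so a bag with more than $2^k$ elements lies in $W_k$. Also
$$\sum_{k\ge1}2^k|W_k|\le2\sum_x\deg_H(x)=4(\phi(G)-n).$$

We maintain sets $M_1,M_2,\dots$ of marked nodes, initially empty, and put
$$X_0=S,\qquad X_k=W_k\cup\bigcup_{j\ge k}\ \bigcup_{x\in M_j}\mathcal B_x\quad(k\ge1).$$
The *load* of a component of $\mathcal F-M_{k+1}$ is its number of nodes in $X_k$. While some such component has load greater than $q_k=32\cdot2^k$, add to $M_{k+1}$ a node that splits it into parts of at most half its load. The process ends, since only indices with $q_k<n$ are involved.

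For fixed $k$, consider the sum of $(\text{load}-q_k/2)_+$ over these components. Each site that belongs to or enters $X_k$ adds at most one to this sum. Each split lowers it by at least $q_k/2$, as one checks according to whether zero, one, or at least two of the parts have load above $q_k/2$. Hence $|M_{k+1}|\le2|X_k|/q_k$ at termination.

Each bag has at most $2^{j+1}$ sites outside $W_{j+1}$, so
$$|X_k|\le|W_k|+\frac18\sum_{j\ge k-1}|X_j|\qquad(k\ge1).$$
Thus $Q=\sum_{k\ge0}2^k|X_k|$ satisfies $Q\le n+4(\phi(G)-n)+Q/2$, which proves (b).

For (a), let $D$ be a component of $G-X_{k+1}$. The nodes whose bags meet $D$ form a subtree $\mathcal F_D$, and their bags cover $D\cup\partial D$. None of these bags lies in $X_{k+1}$. So each has at most $2^{k+1}$ elements, and $\mathcal F_D$ avoids $M_{k+1}$. An element of one of these bags is either a node of $\mathcal F_D$ or belongs to the bag of its top node. Therefore $|(D\cup\partial D)\cap X_k|\le q_k+2^{k+1}=34\cdot2^k$. ∎

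**Proof of Lemma 2:** All boundaries here are taken in $G_r$. Let $D$ be a territory of level $k$. Each site of $D$ is within distance $s$ of a site outside $X_{k+1}$. These latter sites lie in a single component of $G_{r+2s}-X_{k+1}$, and all of $D\cup\partial D$ is within distance $r+s$ of that component. By Lemma 1(a),
$$|(D\cup\partial D)\cap X_k|\le34\cdot2^k.$$
Hence at most $34\cdot2^k$ accounts of level $k$ have territory $D$. Sites in $\partial D$ have level greater than $k$, so also $|\partial D|\le34\cdot2^k$.

Independently for each site $x$, draw an account from $\pi_x$. Call its level $k_x$ and its territory $D_x$. We count the pairs $(x,y)$ with $y\in\partial C^r_\alpha(x)$.

If $y\notin D_x$, then $y\in\partial D_x$. There are at most $34\cdot2^{k_x}$ such sites $y$ for each $x$.

If $y\in D_x$, then each of $x,y$ lies in the territory of the other, because $x\in D_y$ by (1). Charge the pair to a member $z$ for which $k_z$ is the larger. For each $k\le k_z$, at most one territory of level $k$ contains $z$. Given $k_z$, the expected charge to $z$ is therefore at most
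$$\sum_{k\le k_z}34\cdot2^k\Lambda\le68\Lambda\,2^{k_z}.$$

Taking expectations and using Lemma 1(b),
$$\phi(G_r,\alpha)\le(35+68\Lambda)\sum_xE\,2^{k_x}\le103\Lambda^2\sum_k2^k|X_k|\le824\Lambda^2\phi(G_{r+2s}).\qquad∎$$

**Proof of Lemma 3:** During and after the turn of $Y$ we have $U\subseteq U(Y)$.

We first check that an account $(y,k)$ belongs to at most one promoted batch. Suppose that it belonged to $P$ and to a later batch $P'$. Then some site of $P'$ is within distance $2s$ of $P$. That site has level $k$ and was unlisted when $P$ was chosen. Since $r\ge2s$, it would have been included in $P$, a contradiction.

(a) The collars of the batches kept from $Y$ are disjoint subsets of $Y^+$, which gives the first inequality. For a promoted batch $P$, the quantity $|P^+|\tau(P,Y)$ is the amount paid into its accounts in the turn of $Y$. The payments of that turn total at most $\varepsilon|Y^+|$, which gives the second.

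(b) In both cases $U(Y')\subseteq U(Y)$, so it suffices to find a site common to $C^t(Y')$ and $C^t(Y)$. If $Y'$ is kept, then $Y'\subseteq Y$. If $Y'$ is promoted, some $x\in Y^+$ paid into an account $(y,k)$ with $y\in Y'^+$ during the turn of $Y$. At that time $x$ and $y$ were connected in $G_r$ within $U$. Thus $y$ is a common site for every $t\ge r$.

(c) For a promoted batch, use the uniform distribution on its accounts. These batches together contribute at most one to any account.

Now let $Y'$ be kept from $Y$. Every $x\in Y'^+$ belongs to $Y^+$ and remained unlisted while the payments of that turn were made, so it spent its whole budget. Let $\pi_{Y'}(A)$ be the amount that these sites paid into $A$ in that turn, divided by $\varepsilon|Y'^+|$.

When $x$ paid into $A$, the territory of $A$ contained the current component of $x$. That component contains $C^r(Y')$, because $x\in C^r(Y')$ and $U$ only shrinks. No payment is used for two kept batches, and an account receives at most one unit in all. So the kept batches contribute at most $1/\varepsilon$ to any account. ∎

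**Proof of Lemma 4:** All of an old batch has been listed by the end of its turn, so again $U\subseteq U(Y)$ in the turn of $Y$.

The collars of the shell batches are disjoint, and they consist of sites of $Y^+$ with $d(x,Y)\in(u-s',u+\sigma+s']$. The collars of the interior batches are disjoint subsets of $Y^+$. This proves (a). Part (b) follows from $Y'\subseteq Y^+$ and $U(Y')\subseteq U(Y)$.

Finally, a $G_\sigma$-path through unlisted sites cannot leave the interior without entering the shell. The shell is listed before the interior, which proves (c). ∎

**Proof of Theorem 1:** We prove a bound for each term in $\Psi$. In both constructions, we place unit mass on every site of the final ordering $\alpha$ and carry it back through the successive schedules by the distributions $\tau$. Write $\mu(Y)$ for the total mass that reaches a batch $Y$.

*The bound in terms of $n$.* Group the distinct graphs $G_r$ by the value of $\lfloor\log_2(\phi(G_r)/n)\rfloor$. There are $K\le1+\log_2n$ groups. Let $G_{t_1}\subset\dots\subset G_{t_K}$ be their largest members. Start from any ordering, and promote with $s=0$ and $\varepsilon=1/K$ at the ranges $t_K,\dots,t_1$.

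Consider the schedule produced at range $t_i$. By Lemma 3(a), its batches satisfy $\mu(Y)\le(1+1/K)^K|Y^+|\le e|Y^+|$. By Lemma 3(b), mass from $x$ reaches $Y$ only if $C^{t_i}_\alpha(x)\subseteq C^{t_i}(Y)$. Send the mass on to the accounts using Lemma 3(c). Then Lemma 2 applies with $\Lambda=e(K+1)$. For $G_r$ in the $i$th group,
$$\phi(G_r,\alpha)\le\phi(G_{t_i},\alpha)\le824\Lambda^2\phi(G_{t_i})\le1648\,e^2(K+1)^2\phi(G_r).$$

*The bound in terms of $\delta$.* Let $\alpha$ be the output of the algorithm in Section 4.4. By Lemmas 3(b) and 4(b), if mass from $x$ reaches $Y\in\mathcal Y_{j,i}$, then
$$C^t_\alpha(x)\subseteq C^t(Y)\qquad\text{for all }t\ge r_{j,i-1}.\tag{2}$$
The main claim is that
$$\mu(Y)\le2|Y^+|\qquad\text{for all }j\text{ and all }Y\in\mathcal Y_j.\tag{3}$$

This is clear for $j=0$. Assume it for $j$, and follow the mass from $\mathcal Y_{j,1}$ back to $\mathcal Y_{j,m+1}$. Call mass *moved* once it has passed through a promoted batch in these $m$ steps, and *unmoved* otherwise. By Lemma 3(a) and induction on $i$, a batch $Z\in\mathcal Y_{j,i}$ receives unmoved mass at most $2|Z^+|$ and moved mass at most
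$$2\{(1+\varepsilon)^{i-1}-1\}|Z^+|\le\tfrac25|Z^+|.\tag{4}$$

Now let $Y\in\mathcal Y_{j+1}$. Its mass comes from its shell and interior batches, in three parts.

- By (4) and Lemma 4(a), the moved mass is at most $\frac25\cdot\frac54|Y^+|=\frac12|Y^+|$.
- By Lemma 4(a), the unmoved mass on the shell batches is at most $2\cdot\frac14|Y^+|=\frac12|Y^+|$.
- Suppose that unmoved mass from a site $x$ reaches an interior batch $Z$. Apply (2) with $i=1$ and $t=as_j$, and then the statement of Lemma 3(b) for kept batches. This gives $x\in C^{as_j}(Z)$, so $x\in Y^+$ by Lemma 4(c). Each site supplies only one unit of mass, so this part is at most $|Y^+|$.

The three parts sum to at most $2|Y^+|$, which proves (3).

By (3) and (4), every $Y\in\mathcal Y_{j,i}$ has $\mu(Y)\le\frac{12}5|Y^+|$. For $1\le i\le m$, send this mass on to the accounts using Lemma 3(c). By (2), Lemma 2 applies at range $r_{j,i}$ with $\Lambda=\frac{12}5(1+6m)\le17m$.

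If $r_{j,i-1}<r\le r_{j,i}$, then
$$r_{j,i}+2s_j\le(1+\delta/2)r+2r/a=(1+\delta)r.$$
Hence
$$\phi(G_r,\alpha)\le\phi(G_{r_{j,i}},\alpha)\le824\,(17m)^2\,\phi(G_{(1+\delta)r}).$$
For $r\le a$ the graph $G_r$ is empty, and for $r>as_J$ it is complete, so every ordering is optimal in these cases. Since $m=O(\delta^{-1}\log(2/\delta))$, the theorem follows. ∎

**Proof of Theorem 2:** For large $r$ both graphs are complete and the two counts are equal. We may therefore assume that $\Psi(n,\delta)$ exceeds a large absolute constant. Let $K$ be the largest power of two not exceeding $\Psi(n,\delta)/8$. Then
$$K^32^K\le n,\qquad\delta<\frac{\log K}{2K},\qquad\frac{\sqrt K}{\log K}\ge1+2\log_2K.\tag{5}$$

*The space.* Put $w_i=K^22^i$ and $W=w_K$. The sites are the pairs $(c,i)$, with *column* $c\in\{1,\dots,W\}$ and *type* $i\in\{1,\dots,K\}$. Divide the columns into consecutive *$i$-blocks* of length $w_i$.

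For each $i$ and $c$, choose a nonempty set $A_i(c)$ of at most 129 columns in the $i$-block of $c$. We require that any set of half the columns of a block meets $A_i(c)$ for all but at most $w_i/64$ of the columns $c$ of that block. Such sets exist: with 129 independent uniform choices for each column, the failure probability in a block is at most $4^{w_i}2^{-129w_i/64}<1$.

Let $H_i$ be the graph in which the sites of type $i$ in each $i$-block form a clique, and each $(c,i')$ with $i'\ne i$ is joined to $(c',i)$ for all $c'\in A_i(c)$. Every edge of $H_i$ lies within an $i$-block and has an endpoint of type $i$. Give these edges length $\rho_i=K^{i/(2K)}$, and let $d$ be the shortest path metric of the union of the $H_i$. Then $H_i\subseteq G_{\rho_i}$.

*Each range has a good ordering.* Fix $j$. By (5), $(1+\delta)\rho_j<\rho_{j+1}$. Consider a path of length less than $\rho_{j+1}$ with at least two edges, the longest of which has length $\rho_i$. Then
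$$1<\rho_{j+1}-\rho_i\le(j+1-i)\frac{\log K}{\sqrt K},$$
so $i\le i_0:=j-2\log_2K$. The path therefore stays within a *small block*, meaning one of the consecutive intervals of $2^j$ columns. Thus $G_{(1+\delta)\rho_j}\subseteq F_j$, where $F_j$ is the union of $H_1,\dots,H_j$ and of cliques on all the sites of each small block.

Order the sites by listing the types $j,j-1,\dots$ that exceed $i_0$, and then all remaining sites. We bound the count for $F_j$.

For one of the remaining sites $x$, the cluster contains no site of type in $(i_0,j]$, so it stays within a small block. Its boundary lies in that block or is reached through the sets $A_i(c)$. Hence $1+|\partial C(x)|\le130K2^j=130w_j/K$.

For a site $x$ of type $i\in(i_0,j]$, the cluster stays within an $i$-block. The set $\{x\}\cup\partial C(x)$ contains only the types $i,\dots,j$, with at most $130w_i$ sites of each. Summing over all sites,
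$$\phi(G_{(1+\delta)\rho_j})\le130\,Ww_j+130\,W\sum_{i\le j}(j-i+1)w_i\le650\,Ww_j.\tag{6}$$

*Every ordering is bad at some range.* Fix $\alpha$. For an $i$-block $b$, split its sites of type $i$ into an early half and a late half, and let $v_b$ be the first site of the late half. Let $E_b$ be the number of sites of other types, in the columns of $b$, that precede $v_b$. In $H_i$ the cluster of $v_b$ contains the late half. By the choice of the sets $A_i(c)$,
$$|\partial C_\alpha(v_b)|\ge E_b-Kw_i/64.\tag{7}$$

Fix types $i'<i$ and an $i$-block $b$. Suppose that $v_{b'}$ precedes $v_b$ for at least a quarter of the $i'$-blocks $b'\subset b$. Then the early halves of those blocks contribute at least $w_i/8$ to $E_b$. Otherwise, more than three quarters of the columns of $b$ lie in blocks $b'$ for which $v_{b'}$ follows $v_b$. At least $w_i/4$ early sites of type $i$ lie in those columns, and each contributes to the corresponding $E_{b'}$.

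So each unordered pair of types contributes at least $W/8$ to the sum of all the $E_b$. It follows that for some $j$, the sum over the $j$-blocks is at least $W(K-1)/16\ge WK/32$. By (7), the average of $|\partial C_\alpha(v_b)|$ over these blocks is at least $Kw_j/64$. These boundaries are disjoint cliques in the filled graph of $H_j$. By convexity,
$$\phi(G_{\rho_j},\alpha)\ge\phi(H_j,\alpha)\ge\frac W{w_j}\cdot\frac12\Bigl(\frac{Kw_j}{64}\Bigr)^2=\frac{K^2Ww_j}{8192}.$$
Together with (6) and $K\ge\Psi(n,\delta)/16$, this proves the theorem. ∎

**Proof of Corollary 1:** For distinct $x,y$, put $d(x,y)=1+i/(K+1)$ if $H_i$ is the first graph containing the edge $xy$, and $d(x,y)=2$ if there is none. This is a metric, and each $H_i$ is one of its graphs $G_r$. Apply Theorem 1 with $\delta=0$. Sharpness follows from Theorem 2 with $\delta=0$. ∎

**Proof of Corollary 2:** Take $\alpha$ from Theorem 1 with $\delta=1$, so that $\phi(G,\alpha)\le c_1\phi(G_{2\kappa r})$. It suffices to prove
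$$\phi(G_{2r})\le16^p\,\phi(G_r)\qquad(r\ge1),$$
and to apply this $\lceil\log_2(2\kappa)\rceil$ times.

Place the lowest corner of the box at the origin, and let $f(x)=S\cap(\lfloor x/2\rfloor+\{0,1\}^p)$. Each $f(x)$ is connected in $G_r$, and each site belongs to at most $4^p$ of these sets. Also, $d(x,y)\le2r$ implies $d(f(x),f(y))\le r$.

Let $\beta$ be optimal for $G_r$, and let $g(x)$ be the first site of $f(x)$ in $\beta$. Order the sites $x$ by the position of $g(x)$, breaking ties arbitrarily, and call this ordering $\gamma$. The sets $f(x')$ with $x'\in C^{2r}_\gamma(x)$ then lie in $C^r_\beta(g(x))$.

If $y=x$ or $y\in\partial C^{2r}_\gamma(x)$, then $f(y)$ meets or is adjacent to $C^r_\beta(g(x))$, and it contains a site no later than $g(x)$. Being connected, it meets $\{g(x)\}\cup\partial C^r_\beta(g(x))$. Hence
$$1+|\partial C^{2r}_\gamma(x)|\le4^p\bigl(1+|\partial C^r_\beta(g(x))|\bigr).$$
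The map $g$ is at most $4^p$-to-one, so summing over $x$ proves the claim. ∎

**Proof of Corollary 3:** By Theorem 1 with $\delta=1$, it suffices to bound $\phi(G_{2r})$ for $r>0$. We use a randomly shifted nested dissection, and treat each component of $G_{2r}$ separately.

Divide the plane into square cells of side $2r$, and let $n_c$ be the number of sites in cell $c$. Each cell is covered by nine cliques of $G_r$, so $\sum_cn_c^2\le9(n+2e_r)$. A component spans at most $n$ rows and $n$ columns of cells.

Put $h=\lceil\log_2n\rceil$, and shift the cell indices by a uniform element of $\{0,\dots,2^h-1\}^2$. The *rank* of a cell is the largest $k\le h$ such that $2^k$ divides one of its indices. List the sites by decreasing rank.

Consider a site of rank $k<h$. Its cluster and boundary lie in a closed square of side $2^{k+1}$, bordered by cells of higher rank. The site and its boundary lie in the $O(2^k)$ cells of that square with rank at least $k$, and each cell belongs to at most four such squares. For $k=h$, the whole component meets $O(2^h)$ cells of rank $h$.

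By the Cauchy–Schwarz inequality, the sites of rank $k$ therefore contribute
$$O(2^k)\sum_{c:\ \mathrm{rank}(c)\ge k}n_c^2.$$
A cell has rank at least $k$ with probability at most $2^{1-k}$. The expected total is thus $O\bigl((h+1)\sum_cn_c^2\bigr)$, and some shift attains this bound. ∎

**Proof of Proposition 1:** The entropy loss is twice a Kullback–Leibler divergence. On the oracle submodel, with parameter $\theta$ and Fisher information $\mathcal I$, it equals
$$(\hat\theta-\theta)'\mathcal I(\hat\theta-\theta)+o_P(1/T).$$
This gives the limit. The inequality $q\le\phi$ was shown in Section 2.

For equality, write $\Theta=\Sigma^{-1}$, and let $A$ consist of $x$ and the sites after it. The regression coefficients for $x$ form row $x$ of $-\Theta_{AA}^{-1}\Theta_{A,S\setminus A}$, so they are rational functions of $\Theta$. Suppose that $\Theta$ is the identity minus a small positive multiple of the adjacency matrix of $G$. The Neumann series then shows that the coefficient of every $y\in\partial C_\beta(x)$ is positive. So none of these finitely many rational functions vanishes identically, and almost everywhere all of them are nonzero. ∎
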